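# Distributed Stochastic Convex Optimization on Random Graphs in Fixed Dimension: Logarithmic Communication without Smoothness

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Yau and Wai proved almost sure convergence of a primal-dual method in which agents with strongly convex losses exchange sparsified messages over i.i.d. random graphs. Their theorem needs no Lipschitz gradient, but it gives no rate, and the method sends order $t$ scalars in $t$ iterations. For the same network model we propose a discounted cutting plane (DCP) algorithm. It uses a rooted spanning tree, the agents' sampling probabilities and a box containing the solution. The dimension and network are fixed, and the data streams are independent with finite-variance gradients. For a strongly convex, possibly nonsmooth objective, every agent's current estimate converges almost surely with mean squared error $O(1/t)$, while the network sends $O(\log t)$ scalars in expectation. Suppose also that the gradient noise is mean-square continuous at the solution with a known modulus, and that each sample can be evaluated at three points. Then any budget growing faster than $\log t$ suffices to track a centralized benchmark within $o(t^{-1/2})$, which gives the efficient covariance when the Hessian exists at the solution. A one-dimensional example shows that both communication orders are optimal for guarantees holding at all large times.**

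## I. INTRODUCTION

We study $n$ agents that cooperate to solve

$$\min_{\mathbf x\in\mathbb R^d}\ F(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(\mathbf x;\xi)].\tag{1}$$

At each iteration only a random set of links is available, and each link carries a random set of coordinates. Yau and Wai [1] introduced the FSPPD algorithm for this setting. For strongly convex, continuously differentiable $f_i$ whose stochastic gradients grow at most linearly, their Theorem IV.3 shows that a weighted average of the iterates converges almost surely. We ask what accuracy is possible under these assumptions, and how much communication it requires.

Most related results assume Lipschitz gradients. The sequel [2] obtains error $O(\log t/t)$ under a Polyak–Łojasiewicz condition. Central limit theorems on random networks are proved in [3], [4]. The efficient covariance is attained with sublinear but polynomial communication in [5], for Lipschitz Hessians, and in [6], for linear models. Accelerated methods appear in [7], [8], and [9] reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ communications by growing the batches.

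Without smoothness, communication sliding [10] attains error $O(1/t)$ with order $\sqrt t$ rounds; see [11] for an asynchronous version. Polynomial lower bounds hold for restricted algorithms in unbounded dimension [12]. In fixed dimension, cutting plane methods reach a prescribed accuracy in logarithmically many rounds, with exact [13] or minibatch [14] gradients. Restarting them whenever $t$ doubles costs order $\log^2t$ rounds, and dividing the samples among $\log t$ queries loses logarithmic factors in the error.

We remove both losses by retaining old cuts with a discount. For fixed dimension and network, our contributions are as follows.

- If $F$ is strongly convex, DCP has error $O(1/t)$ at all times and sends $O(\log t)$ scalars in expectation. Neither differentiability nor convexity of the individual $f_i$ is needed. For merely convex $F$ the objective error is $O(t^{-1/2})$, at the same cost.
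- For strongly convex $F$, assume also a known modulus of mean-square continuity of the noise at the solution, and three evaluations per sample. Then any budget $\omega(\log t)$ suffices to match a centralized benchmark to first order, still without smoothness.
- On an example covered by [1], every protocol needs $\Omega(\log t)$ messages for the rate $1/t$, and $\omega(\log t)$ messages for the optimal constant.

These results concern a new algorithm, not FSPPD. DCP has a coordinating agent, whose computations are expensive in high dimension, and our constants depend on $d$.

Level sets of piecewise linear models come from bundle methods [15], and probing around a center comes from shallow-cut rounding [16]. Our variance reduction is that of streaming SVRG [17] and ROOT-SGD [18], which, like [19], treat smooth centralized problems. The new step is to show that discounting forgets old errors while preserving the shape of the level sets. A bounded expected number of cuts then suffices to halve the error.

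**Notations.** $\mathbb B$ is the Euclidean unit ball and $\mathbf e_l$ is the $l$th basis vector. Sublevel sets such as $\{m\le h\}$ are taken inside the box $\mathcal X$ defined below.

## II. PROBLEM STATEMENT

Time advances in ticks $t=1,2,\dots$, and the network states are i.i.d. across ticks. A state specifies the active edges and a set of coordinates offered by each. The endpoints of an active edge may exchange the offered coordinates of one vector in each direction. We fix a spanning tree, rooted at agent 1, whose edges offer each coordinate with positive probability. Let $M(t)$ be the total number of real scalars sent by tick $t$. Local arithmetic is not charged.

The state also specifies which agents may draw one sample. Agent $i$ may do so with a known probability $p_i>0$. This covers both options in [1]: sampling when an incident edge is active, and sampling at every tick. The samples $\xi_{i,1},\xi_{i,2},\dots$ are i.i.d. with law $\mathcal D_i$. The streams are independent of each other and of the network. A sample provides a stochastic subgradient $g_i(\mathbf x;\xi)$, and we put

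$$g_i(\mathbf x)=\mathbb E g_i(\mathbf x;\xi),\qquad g=\frac1n\sum_i g_i,\qquad w_i(\mathbf x;\xi)=g_i(\mathbf x;\xi)-g_i(\mathbf x).$$

The root knows a box $\mathcal X=[-R,R]^d$ with a solution $\mathbf x^\star$ in its interior. Under the assumptions of [1], a valid $R$ follows from the constants there, since $\|\mathbf x^\star\|\le\|\nabla F(\mathbf 0)\|/\mu$ for a $\mu$-strongly convex $F$.

For strongly convex $F$ we use the following benchmark. Let $s_i(u)=\lceil p_iu\rceil$, let $\bar w_i(u)$ be the mean of $w_i(\mathbf x^\star;\xi_{i,l})$ over $l\le s_i(u)$, and let $\bar w=\frac1n\sum_i\bar w_i$. Define

$$\Theta(\tau)=\arg\min_{\mathbf x\in\mathcal X}\{F(\mathbf x)+\langle\tau,\mathbf x\rangle\},\qquad \theta^t=\Theta(\bar w(t)).\tag{2}$$

Thus $\theta^t$ is the solution perturbed by the pooled noise of $t$ ticks' worth of data. For quadratic losses with additive gradient noise, it is the minimizer of the pooled empirical objective on $\mathcal X$.

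## III. ALGORITHM DEVELOPMENT

The root keeps a convex piecewise linear model $m\ge0$ that approximately minorizes the optimality gap. Since the gap is nonnegative, dividing $m$ by 8 preserves this property and divides the accumulated error by 8. It also enlarges the level sets by only a bounded dilation, however thin they are.

**Schedule.** Let $r_0\ge1$ be such that $\min_ip_i2^r\ge8dr^5$ for all $r\ge r_0$. Choose integers

$$K_{r_0}=1,\qquad K_r\le K_{r+1}\le K_r+1,\tag{3}$$

so that $K_r\le r$. Divide each interval $[2^r,2^{r+1}]$, $r\ge r_0$, into $K_r$ equal parts, and list all endpoints as $u_0<u_1<\cdots$. Epoch $j$ corresponds to $(u_{j-1},u_j]$. When discussing it, we write $r$, $T=2^r$ and $K=K_r$ for the interval containing it. It has a tolerance $\varepsilon_j$, specified in Theorem IV.5, with $\varepsilon_j\le\varepsilon_{j-1}\le4\varepsilon_j$.

Agent $i$ discards its first $s_i(u_0)$ samples. Epoch $j$ uses its next $\ell_{ij}=s_i(u_j)-s_i(u_{j-1})$ samples.

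**Algorithm 1** DCP (from the root's perspective)

1. Set $m=0$ and $\hat{\mathbf x}_{-1}=\hat{\mathbf x}_0=\mathbf 0$.
2. For each epoch $j=1,2,\dots$, set $m\leftarrow m/8$ and run rounds $k=1,\dots,r^2$:
   - Let $h$ be the least number in $\{\varepsilon_j,2\varepsilon_j,4\varepsilon_j,\dots\}$ with $h\ge2\min_{\mathcal X}m$.
   - Let $\mathbf x$ and $\mathbf B^2$, with $\mathbf B\succ0$, be the mean and covariance of the uniform law on $P=\{m\le h\}$.
   - Obtain responses $\hat g(\mathbf q)$ at the $2d$ probes $\mathbf q=\mathbf x\pm\mathbf B\mathbf e_l/8$.
   - *Test:* if $\|\mathbf B\hat g(\mathbf q)\|\le8h$ for every probe, end the rounds.
   - Otherwise pick a violating probe and set $m\leftarrow\max\{m,\langle\hat g(\mathbf q),\cdot-\mathbf q\rangle\}$.
3. After the last round of epoch $j$, broadcast its center $\mathbf x$ as the output $\hat{\mathbf x}_j$.

The estimate $\mathbf x_i^t$ is the latest output that agent $i$ has fully received by tick $t$, and is initially $\mathbf 0$.

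**Responses.** In round $k$, agent $i$ uses

$$b=\lfloor\ell_{ij}/(4dk^2)\rfloor\ge p_iT/(16dKk^2)\tag{4}$$

fresh samples per probe. All rounds together use at most $\ell_{ij}\pi^2/12<\ell_{ij}$ samples, and the rest are drawn after the last round. The response $\hat g(\mathbf q)$ is the average of the agents' answers, computed in one of two modes.

In *plain mode*, the answer is the batch mean of $g_i(\mathbf q;\xi)$. Each sample is evaluated at most once.

In *anchored mode*, the answer is $\mathbf c_i$ plus the batch mean of $g_i(\mathbf q;\xi)-g_i(\hat{\mathbf x}_{j-2};\xi)$. The vector $\mathbf c_i$ starts at $\mathbf 0$ and is updated at the end of epoch $j$ by

$$\mathbf c_i\leftarrow\mathsf A_{ij}g_i(\hat{\mathbf x}_{j-1};\cdot)+\frac{s_i(u_{j-1})}{s_i(u_j)}\big(\mathbf c_i-\mathsf A_{ij}g_i(\hat{\mathbf x}_{j-2};\cdot)\big),\tag{5}$$

where $\mathsf A_{ij}$ averages over the $\ell_{ij}$ samples of the epoch. Each sample is evaluated at no more than three points and then discarded.

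**Sparsified and Asynchronous Implementation.** Probes and outputs travel down the tree, and partial sums of answers travel up. Each edge serves its vectors in order, sending each coordinate once, when it is first offered. An agent starts a task as soon as its inputs have arrived and its earlier tasks are done. No common clock is needed. The network affects when the outputs arrive, but not their values. An epoch with $N_j$ rounds costs $(n-1)(4d^2N_j+d)$ scalars.

## IV. CONVERGENCE ANALYSIS

We work in the model of Section II under the following conditions.

**Assumption IV.1** (Second Moment)**.** *For all $i$ and $\mathbf x\in\mathcal X$, $\mathbb E\|g_i(\mathbf x;\xi)\|^2\le\sigma^2$.*

**Assumption IV.2** (Convexity)**.** *For some $\mu\ge0$ and all $\mathbf x,\mathbf y\in\mathcal X$,*

$$F(\mathbf y)\ge F(\mathbf x)+\langle g(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac\mu2\|\mathbf y-\mathbf x\|^2.$$

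The assumptions of [1] imply both, with $\mu>0$. Only anchored mode uses the next condition.

**Assumption IV.3** (Noise Continuity)**.** *There is a nondecreasing $\varphi\le4\sigma^2$ with $\varphi(0+)=0$ such that, for all $i$ and $\mathbf x\in\mathcal X$,*

$$\mathbb E\|w_i(\mathbf x;\xi)-w_i(\mathbf x^\star;\xi)\|^2\le\varphi(\|\mathbf x-\mathbf x^\star\|).$$

In the setting of [1], this follows from dominated convergence whenever almost every sample gradient is continuous at $\mathbf x^\star$.

We use two published facts about a convex body $P$ with centroid $\mathbf x$ and covariance $\mathbf B^2$. By [20, Theorem 4.1],

$$\mathbf x+\mathbf B\mathbb B\subseteq P\subseteq\mathbf x+(d+1)\mathbf B\mathbb B.\tag{6}$$

In particular, all probes lie in $P\subseteq\mathcal X$. By [21, Theorem 3], for every unit vector $\mathbf v$ and $s\ge0$,

$$\operatorname{vol}\{\mathbf y\in P:\langle\mathbf v,\mathbf B^{-1}(\mathbf y-\mathbf x)\rangle\ge s\}\ge(1/e-s)\operatorname{vol}P.\tag{7}$$

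**Pathwise Behavior of DCP.** In plain mode put $\tau_j=\mathbf 0$. In anchored mode, where $\mu>0$, let $\tau_{ij}=\mathbf c_i-g_i(\hat{\mathbf x}_{j-2})$ at the start of epoch $j$, and $\tau_j=\frac1n\sum_i\tau_{ij}$. Define

$$G_j=F+\langle\tau_j,\cdot\rangle-\min_{\mathcal X}\{F+\langle\tau_j,\cdot\rangle\},$$

and let $\mathbf z_j$ be a minimizer. Then $G_j(\mathbf y)\ge\frac\mu2\|\mathbf y-\mathbf z_j\|^2$.

Put $\delta_j=\|\tau_j-\tau_{j-1}\|^2/\mu$ in anchored mode for $j\ge2$, and $\delta_j=0$ otherwise. For $j\ge2$,

$$G_j\le2G_{j-1}+\delta_j,\qquad G_{j-1}\le2G_j+\delta_j.\tag{8}$$

This is trivial in plain mode. In anchored mode, with $\Delta=\tau_j-\tau_{j-1}$,

$$G_j(\mathbf y)=G_{j-1}(\mathbf y)-G_{j-1}(\mathbf z_j)+\langle\Delta,\mathbf y-\mathbf z_{j-1}\rangle-\langle\Delta,\mathbf z_j-\mathbf z_{j-1}\rangle.$$

Apply $|\langle\Delta,\mathbf y'-\mathbf z_{j-1}\rangle|\le G_{j-1}(\mathbf y')+\delta_j/2$ to both inner products. The second inequality in (8) is symmetric.

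Let $\eta(\mathbf q)=\hat g(\mathbf q)-g(\mathbf q)-\tau_j$. Define $\zeta_{jk}$ as the maximum, over the probes of round $k$, of $\|\eta(\mathbf q)\|^2/(2\mu)$ if $\mu>0$, or of $2R\sqrt d\,\|\eta(\mathbf q)\|$ if $\mu=0$. Set $\zeta_{jk}=0$ for $k>N_j$. Assumption IV.2 gives

$$\langle\hat g(\mathbf q),\mathbf y-\mathbf q\rangle\le G_j(\mathbf y)-G_j(\mathbf q)+\zeta_{jk}\qquad(\mathbf y\in\mathcal X).\tag{9}$$

Let $H_j$ be the maximum of $G_j$ over the probes of the last round. Convexity gives $G_j(\hat{\mathbf x}_j)\le H_j$. Finally, with $\nu_0=0$, set

$$\nu_j=\frac{\nu_{j-1}+\delta_j}{8}+\sum_k\zeta_{jk},\qquad V_j=\varepsilon_j+4\nu_j,\qquad Y_j=\frac{V_j+2H_{j-1}+\delta_j}{\varepsilon_j}.\tag{10}$$

**Lemma IV.4.** *On every sample path, with $C_d$ depending only on $d$:*

*(i) If epoch $j$ ends by passing the test, then $H_j\le33(d+1)V_j$.*

*(ii) For $j\ge2$, $N_j\le C_d\log(2Y_j)$.*

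*(iii) For $j\ge2$ and $\mu>0$, every probe of epoch $j$ satisfies $\|\mathbf q-\hat{\mathbf x}_{j-1}\|\le C_d(V_j/\varepsilon_j)\sqrt{H_{j-1}/\mu}$.*

*Proof.* By induction, $0\le m\le G_j+\nu_j$ throughout epoch $j$: (8) handles the discount and (9) handles each cut. Hence $\min m\le m(\mathbf z_j)\le\nu_j$, and every level used satisfies $\varepsilon_j\le h\le V_j$.

In any round, let $\mathbf y_0$ minimize $m$. Since $m(\mathbf y_0)\le h/2$, the set $P$ has nonempty interior, and convexity gives

$$\{m\le a\}\subseteq\mathbf y_0+(2a/h-1)(P-\mathbf y_0)\qquad(a\ge h).\tag{11}$$

For (i), note that $\mathbf z_j\in\{m\le V_j\}$. By (6) and (11), $\|\mathbf B^{-1}(\mathbf q-\mathbf z_j)\|\le4(d+1)V_j/h$. If the test is passed, (9) at $\mathbf y=\mathbf z_j$ gives

$$G_j(\mathbf q)\le8h\cdot4(d+1)V_j/h+\nu_j\le33(d+1)V_j.$$

For (ii), let $P_k,h_k$ belong to round $k$, and put $U_k=(\varepsilon_j/h_k)^{2d}\operatorname{vol}P_k$. We claim that $U_{k+1}\le\frac89U_k$ for $k<N_j$.

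Suppose first that $h_{k+1}=h_k$. Take $\mathbf v=\mathbf B\hat g(\mathbf q)/\|\mathbf B\hat g(\mathbf q)\|$ for the violating probe. Where $\langle\mathbf v,\mathbf B^{-1}(\mathbf y-\mathbf x)\rangle\ge1/4$, the new cut exceeds $8h_k(1/4-1/8)=h_k$. By (7), at least a fraction $1/e-1/4>1/9$ of $P_k$ is removed.

Otherwise $\lambda=h_{k+1}/h_k\ge2$. The model only increases within an epoch, so (11) gives $\operatorname{vol}P_{k+1}\le(2\lambda-1)^d\operatorname{vol}P_k$. The claim follows from $2\lambda-1\le3\lambda^2/4$.

We now compare the first and last potentials with $Q=\{G_j\le\varepsilon_j\}$, which has positive volume. In every round $Q\subseteq\{m\le V_j\}$, so (11) and $h_k\le V_j\le\varepsilon_jY_j$ give

$$U_k\ge\Big(\frac{\varepsilon_j^2}{2V_jh_k}\Big)^d\operatorname{vol}Q\ge(2Y_j^2)^{-d}\operatorname{vol}Q.\tag{12}$$

Use primes for the last round of epoch $j-1$. During epoch $j$ we have $m\ge m'/8$, so $P_k\subseteq\{m'\le8V_j\}$. Since $h'\ge\varepsilon_j$, (11) yields

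$$P_k\subseteq\mathbf y_0'+(16V_j/\varepsilon_j)(P'-\mathbf y_0').\tag{13}$$

The convex hull of the last probes of epoch $j-1$ contains the ellipsoid $E=\hat{\mathbf x}_{j-1}+\mathbf B'\mathbb B/(8\sqrt d)$. By (8) and convexity,

$$E\subseteq\{G_{j-1}\le H_{j-1}\}\subseteq\{G_j\le\varepsilon_jY_j\}\subseteq\mathbf z_j+Y_j(Q-\mathbf z_j).\tag{14}$$

Combining (6), (13) and (14), we get $U_1\le(128\sqrt d\,(d+1)Y_j^2)^d\operatorname{vol}Q$. With (12), this gives

$$(9/8)^{N_j-1}\le\big(256\sqrt d\,(d+1)Y_j^4\big)^d,$$

which proves (ii).

For (iii), the first inclusion in (14) and strong convexity give $\|\mathbf B'\|\le8\sqrt{2dH_{j-1}/\mu}$. By (6), $\operatorname{diam}P'\le2(d+1)\|\mathbf B'\|$. Now apply (13) and $\hat{\mathbf x}_{j-1}\in P'$. □

We can now state the main result. Write $K(t)=K_{\lfloor\log_2t\rfloor}$.

**Theorem IV.5.** *In the model of Section II, let Assumptions IV.1 and IV.2 hold. The following statements hold for every agent $i$ as $t\to\infty$.*

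*(a) Let $\mu>0$. In plain mode with $K_r=1$ and $\varepsilon_j=1/T$, we have $\mathbf x_i^t\to\mathbf x^\star$ almost surely, and*

$$\tfrac\mu2\mathbb E\|\mathbf x_i^t-\mathbf x^\star\|^2\le\mathbb E F(\mathbf x_i^t)-F(\mathbf x^\star)=O(1/t),\qquad\mathbb EM(t)=O(\log t).$$

*(b) Let $\mu=0$. In plain mode with $K_r=1$ and $\varepsilon_j=T^{-1/2}$, we have $F(\mathbf x_i^t)\to F(\mathbf x^\star)$ almost surely, and*

$$\mathbb EF(\mathbf x_i^t)-F(\mathbf x^\star)=O(t^{-1/2}),\qquad\mathbb EM(t)=O(\log t).$$

*(c) Let $\mu>0$ and let Assumption IV.3 hold. Use anchored mode with $\varepsilon_j=1/(KT)$ and a schedule (3) such that $\Gamma:=\sup_rK_r^3\varphi(2^{-r/4})<\infty$. Then $\mathbf x_i^t\to\mathbf x^\star$ almost surely, and*

$$\mathbb E\|\mathbf x_i^t-\theta^t\|^2=O\Big(\frac1{tK(t)}\Big),\qquad\mathbb EM(t)=O(K(t)\log t).$$

*The constants depend only on $n,d,R,\sigma,\mu,r_0$, the law of the network and, in (c), $\Gamma$.*

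*Proof.* Let $C$ denote such constants, and let $\tilde O$ also hide fixed powers of $r$. Finitely many initial epochs are absorbed in the constants.

**1) Variances.** Given the samples used before round $k$, the probes are fixed and $\eta(\mathbf q)$ is centered. By (4), its conditional second moment is at most $Ck^2/T$ in plain mode. In anchored mode it is at most

$$Ck^2\frac KT\big(\varphi(\|\mathbf q-\mathbf x^\star\|)+\varphi(\|\hat{\mathbf x}_{j-2}-\mathbf x^\star\|)\big).\tag{15}$$

In anchored mode, put $\rho_{ij}=\tau_{ij}-\bar w_i(u_{j-1})$ and $D_i(\mathbf x)=w_i(\mathbf x;\cdot)-w_i(\mathbf x^\star;\cdot)$. With $s=s_i(u_{j-1})$ and $s'=s_i(u_j)$, (5) is equivalent to

$$s'\rho_{i,j+1}=s\rho_{ij}+s'\mathsf A_{ij}D_i(\hat{\mathbf x}_{j-1})-s\,\mathsf A_{ij}D_i(\hat{\mathbf x}_{j-2}).$$

Both anchors $\hat{\mathbf x}_{j-1},\hat{\mathbf x}_{j-2}$ are determined before epoch $j$, so the last two terms are conditionally centered. Therefore

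$$\mathbb E\|s'\rho_{i,j+1}\|^2\le\mathbb E\|s\rho_{ij}\|^2+CTK\Phi_j,\qquad\Phi_j=\sum_{l=1}^2\mathbb E\varphi(\|\hat{\mathbf x}_{j-l}-\mathbf x^\star\|).\tag{16}$$

We also have the elementary bounds

$$\mathbb E\|\bar w(u)\|^2\le\frac Cu,\qquad\mathbb E\|\bar w(u)-\bar w(u')\|^2\le C\,\frac{|u-u'|+1}{uu'}.\tag{17}$$

**2) Coarse bounds.** Use only $\varphi\le4\sigma^2$, $K\le r$ and $N_j\le r^2$. In all three cases, step 1 shows that $\mathbb E\|\tau_j\|^2$, $\mathbb E\delta_j$ and $\mathbb E\sum_k\zeta_{jk}$ are $\tilde O(\varepsilon_j)$. Since $\varepsilon_{j-1}\le4\varepsilon_j$, (10) gives $\mathbb E\nu_j=\tilde O(\varepsilon_j)$.

The function $F$ is $\sigma$-Lipschitz on $\mathcal X$, so $H_j\le C(1+\|\tau_j\|)$. Hence $\mathbb EH_j^2\le C$ and $\mathbb EY_j=\tilde O(1/\varepsilon_j)$.

An epoch that never passes the test has $N_j=r^2$. By Lemma IV.4(ii) and Markov's inequality, this has probability at most $2e^{-r^2/C_d}\mathbb EY_j\le C\varepsilon_j^2$. Use Cauchy–Schwarz on this event and Lemma IV.4(i) on its complement to obtain

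$$\mathbb EH_j\le C(\varepsilon_j+\mathbb E\nu_j).\tag{18}$$

**3) Sharp bounds on the new errors.** We claim that

$$\mathbb E\delta_j\le C\varepsilon_j,\qquad\mathbb E\sum_k\zeta_{jk}\le C\varepsilon_j\mathbb EN_j^3.\tag{19}$$

In cases (a) and (b), $\delta_j=0$ and step 1 gives $\mathbb E\zeta_{jk}\le C\varepsilon_jk^2\mathbb P(N_j\ge k)$. Summing over $k$ proves (19).

In case (c), $\Theta$ is $1/\mu$-Lipschitz and $\mathbf z_j=\Theta(\tau_j)$, so

$$\|\hat{\mathbf x}_j-\Theta(\tau)\|^2\le4H_j/\mu+2\|\tau_j-\tau\|^2/\mu^2\quad\text{for every }\tau.\tag{20}$$

Take $\tau=\mathbf 0$, and apply step 2 and Markov's inequality. Outside an event of probability $\tilde O(T^{-1/10})$, we have $V_j/\varepsilon_j\le T^{1/10}$, and each of $H_{j-1}$, $\|\hat{\mathbf x}_{j-1}-\mathbf x^\star\|^2$ and $\|\hat{\mathbf x}_{j-2}-\mathbf x^\star\|^2$ is at most $T^{-9/10}$. By Lemma IV.4(iii), both anchors and all probes then lie within $CT^{-7/20}\le T^{-1/4}$ of $\mathbf x^\star$, for large $T$.

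As $\varphi$ is bounded and $\varphi(T^{-1/4})\le\Gamma/K^3$, (15) gives

$$\mathbb E\sum_k\zeta_{jk}\le\frac{C}{K^2T}\mathbb EN_j^3+\tilde O(T^{-11/10})\le C\varepsilon_j\mathbb EN_j^3.$$

Likewise $\Phi_j\le C/K^3$. Sum (16) over the epochs and use $K_r\le K_{r'}(1+r-r')$ for $r'\le r$. This yields

$$\mathbb E\|\rho_{ij}\|^2\le\frac C{T^2}\sum_{r'=r_0}^r\frac{2^{r'}}{K_{r'}}\le C\varepsilon_j.\tag{21}$$

Together with (17), this bounds $\mathbb E\delta_j$ and completes (19).

**4) Closing the recursion.** Let $v_j=\mathbb E\nu_j/\varepsilon_j$, which is finite by step 2. Equations (10), (18) and (19) imply

$$v_j\le\tfrac12v_{j-1}+C\,\mathbb EN_j^3,\qquad\mathbb EY_j\le C(1+v_j+v_{j-1}).$$

By Lemma IV.4(ii), for each $\alpha>0$ there is a constant $C_\alpha$ with $N_j^3\le\alpha Y_j+C_\alpha$. For a small enough $\alpha$,

$$v_j\le\tfrac12v_{j-1}+\tfrac18(v_j+v_{j-1})+C.$$

Thus $v_j\le\frac57v_{j-1}+C$, so $v_j$ and $\mathbb EY_j$ are bounded. We conclude that

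$$\mathbb EH_j\le C\varepsilon_j,\qquad\mathbb EN_j\le C.\tag{22}$$

Both $\sum_j\mathbb EH_j$ and $\sum_j\mathbb E\|\tau_j\|^2$ are finite. Hence $H_j\to0$ and $\tau_j\to\mathbf 0$ almost surely. Every epoch ends in finite time almost surely, which proves the three almost sure statements.

**5) From epochs to ticks.** Epoch $j$ can have begun by tick $t$ only if $p_1u_{j-1}\le t$. There are $O(K(t)\log t)$ such epochs, so (22) gives the bounds on $\mathbb EM(t)$.

By Hoeffding's inequality and a union bound, the following hold with probability $1-O(t^{-2})$:

- In every subinterval of $[1,t]$, the number of sampling opportunities of each agent is within $t^{2/3}$ of its mean.
- In every such interval of $\lceil t^{2/3}\rceil$ ticks, each tree edge offers each coordinate.

On this event, up to tick $t$, a sweep of the tree takes $O(t^{2/3})$ ticks, and agent $i$ draws $b$ samples within $b/p_i+O(t^{2/3})$ ticks. In round $k$, agent $i$ draws $p_i(u_j-u_{j-1})/(2k^2)+O(1)$ samples. Its leftover count is likewise $p_i$ times a quantity common to all agents, up to $O(r^2)$. Epoch $j$ therefore adds at most $u_j-u_{j-1}+O(r^2t^{2/3})$ ticks to the completion time.

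There are $O(\log^2t)$ relevant epochs. So for large $t$, every output with $u_j\le t-t^{3/4}$ has reached all agents by tick $t$, and no epoch with $u_{j-1}>t+t^{3/4}$ has begun. Epochs near $t$ have length of order $t/K(t)\gg t^{3/4}$. Hence $\mathbf x_i^t=\hat{\mathbf x}_j$ for one of three deterministic indices $j$. Each has $T\asymp t$, $K\asymp K(t)$ and $|u_{j-1}-t|\le Ct/K(t)$.

We bound the error by the sum of the errors of these three outputs. The exceptional event adds $O(t^{-2})$, since $\mathcal X$ is bounded. Now (22) proves (a) and (b). For (c), use (20) with $\tau=\bar w(t)$, together with (17), (21) and (22). □

**Corollary IV.6.** *Let Assumptions IV.1–IV.3 hold with $\mu>0$, and let $\beta(t)/\log t\to\infty$. There is a schedule, depending only on $\varphi$, $\beta$ and $r_0$, for which anchored DCP satisfies*

$$\mathbb EM(t)=o(\beta(t)),\qquad t\,\mathbb E\|\mathbf x_i^t-\theta^t\|^2\to0.$$

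*Let $\mathbf S=n^{-2}\sum_ip_i^{-1}\operatorname{Cov}g_i(\mathbf x^\star;\xi)$. Then $\limsup_t t\,\mathbb E\|\mathbf x_i^t-\mathbf x^\star\|^2\le\operatorname{tr}\mathbf S/\mu^2$. If $F$ is differentiable near $\mathbf x^\star$ and $\nabla F$ has derivative $\mathbf H$ at $\mathbf x^\star$, then*

$$\sqrt t(\mathbf x_i^t-\mathbf x^\star)\Rightarrow\mathcal N(\mathbf 0,\mathbf H^{-1}\mathbf S\mathbf H^{-1}),\qquad t\,\mathbb E\|\mathbf x_i^t-\mathbf x^\star\|^2\to\operatorname{tr}(\mathbf H^{-1}\mathbf S\mathbf H^{-1}).$$

*Proof.* Let $K_r\to\infty$ slowly enough that $\Gamma<\infty$ and $K(t)\log t=o(\beta(t))$, and apply Theorem IV.5(c). It remains to study $\theta^t$.

We have $\sqrt t\,\bar w(t)\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$ and $t\,\mathbb E\|\bar w(t)\|^2\to\operatorname{tr}\mathbf S$, so $t\|\bar w(t)\|^2$ is uniformly integrable. Also $\|\theta^t-\mathbf x^\star\|\le\|\bar w(t)\|/\mu$, which gives the upper bound. If $\mathbf H$ exists, then $\mathbf H\succeq\mu\mathbf I$, and $\nabla F(\Theta(\tau))=-\tau$ for small $\tau$. Hence $\Theta(\tau)=\mathbf x^\star-\mathbf H^{-1}\tau+o(\|\tau\|)$, and both limits follow. □

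The limit is the classical efficient covariance; see [22]. It depends on the network only through the sampling probabilities $p_i$.

The theorem of [1] also produces a multiplier, and so does DCP in case (a) when the $f_i$ are continuously differentiable. The last probes of each epoch tend to $\mathbf x^\star$ almost surely, and the variances of all batch means are summable. So the last partial sums sent over a tree edge converge almost surely to the sum of $\nabla f_i(\mathbf x^\star)$ over the subtree below it. After orientation and rescaling by the edge rates, and with zeros off the tree, these limits solve the multiplier equation [1, (28)].

## V. COMMUNICATION LOWER BOUND

Take $n\ge2$, $d=1$, $p_i=1$ and $f_i(x;\xi)=(x-\xi)^2/2$. Agent 2 has Bernoulli($\vartheta$) samples and all other samples are zero, so $x^\star=\vartheta/n$. These instances satisfy the assumptions of [1]. Let $\vartheta$ be uniform on $[0,1]$, and include it in all expectations.

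We allow any causal protocol, with messages of any size sent at data-dependent times. The estimate $x_1^t$ is a function of the messages received, their arrival times, and a seed. The seed contains the network states and is independent of $\vartheta$ and the data. Let $M_1(t)$ count the ticks up to $t$ at which agent 1 receives a message, and define the excess risk

$$a=\limsup_{t\to\infty}\,n^2t\,\mathbb E(x_1^t-x^\star)^2-\tfrac16 .$$

The next bound is analogous to the trade-off between error and sampling rate in remote estimation [23].

**Theorem V.1.** *Every protocol has $a\ge0$. There is an absolute constant $C_0$ such that, if $a<\infty$,*

$$\liminf_{t\to\infty}\frac{\mathbb EM_1(t)}{\log t}\ge\frac1{2\log(1+C_0a)},$$

*where the right side is $+\infty$ for $a=0$.*

*Proof.* Let $S_t$ count the ones among the first $t$ samples of agent 2. The posterior mean is $\hat\vartheta_t=(S_t+1)/(t+2)$, and the expected posterior variance is $1/(6(t+2))$. By orthogonality,

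$$a=\limsup_t\,t\,\mathbb E(nx_1^t-\hat\vartheta_t)^2\ge0.$$

Fix $s<t$ and put $\kappa^2=1/s-1/t$. Let $\mathcal F_s$ be generated by the seed and the first $s$ samples. A binomial point probability with $k$ trials integrates to $1/(k+1)$ over $\vartheta\in[0,1]$, and is at most $C/\sqrt k$ on $I=[1/8,7/8]$. Apply one fact to $S_s$ and the other to $S_t-S_s$, in both orders. Bayes' formula gives, for every $l$,

$$\mathbb P(\vartheta\in I,\ S_t=l\mid\mathcal F_s)\le C\min\Big\{\frac1{\sqrt{t-s}},\frac{\sqrt s}{t-s}\Big\}\le\frac{C'}{t\kappa}.$$

Let $\tilde x$ be the estimate that agent 1 would produce at tick $t$ if it received nothing in $(s,t]$. It is $\mathcal F_s$-measurable. An interval of length $2c\kappa$ contains at most $2c\kappa(t+2)+1$ possible values of $\hat\vartheta_t$. So for a small absolute $c>0$ and large $t\kappa$,

$$\mathbb P(|n\tilde x-\hat\vartheta_t|\le c\kappa)\le\mathbb P(\vartheta\notin I)+\tfrac18=\tfrac38.$$

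Let $\pi$ be the probability that agent 1 receives nothing in $(s,t]$. On that event $x_1^t=\tilde x$, so

$$t\,\mathbb E(nx_1^t-\hat\vartheta_t)^2\ge c^2(t/s-1)(\pi-3/8).$$

Take $a'>a$, $\gamma=8a'/c^2$ and $t=\lceil(1+\gamma)s\rceil$. Then $t\kappa\to\infty$ as $s\to\infty$, and the last display forces $\pi\le1/2$ for large $s$. Up to time $t'$ there are $(1-o(1))\log t'/\log(1+\gamma)$ disjoint windows of this form. Each contains a message with probability at least $1/2$. Let $a'\downarrow a$. □

Thus error $O(1/t)$ requires $\Omega(\log t)$ messages, and the optimal constant requires $\omega(\log t)$. The intermediate trade-off is also sharp up to constants. In this example $\varphi=0$ and, with $R=2$, $\theta^t=S_t/(nt)$. Theorem IV.5(c) holds uniformly in $\vartheta$, so a schedule that settles at $K_r=K$ achieves $a=O(1/K)$ with $O(K\log t)$ scalars.

**Conclusions.** In fixed dimension, and given a spanning tree and a bounding box, strongly convex problems on the networks of [1] can be solved at rate $1/t$ with the optimal order of communication, without any smoothness. Our lower bound concerns accuracy at all large times and makes no claim about a single prescribed horizon. We count scalars rather than bits. We leave open the optimal bit cost, the optimal dependence on $d$, and whether a symmetric gossip method can do as well.
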